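# Which Centers Make the Center Matching Method Converge for the Optimal Transport Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The center matching method of Lai and Lee imposes the second boundary condition for the Monge–Ampère equation through a sequence of Neumann problems. Their data come from projecting the current gradient onto the target boundary along rays from a center. We ask which centers make the method converge near a smooth solution. An explicit inequality $0<\omega<2$ defines a convex set of centers, which may be empty. In every dimension this condition is necessary for linear convergence, and it is sufficient once a large Robin term is added. For constant densities in the plane we determine the rate without the Robin term. From a disk to an ellipse of axis ratio $\kappa$ the best rate is $(\kappa-1)/(2\sqrt\kappa)$, and every center is unstable if $\kappa>3+2\sqrt2$. We also show that Froese's closest point iteration can be unstable for smooth densities on convex domains, even when the transport map is linear and arbitrarily near the identity.

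**Keywords and phrases:** Center Matching Method, Monge–Ampère Equation, Optimal Transport Problem

**Mathematics Subject Classification:** 35J96, 35J25, 49Q22, 65J15

## 1 Introduction

Let $f$ and $g$ be positive densities of equal mass on bounded domains $V,W\subset\mathbb R^d$, $d\ge2$. The optimal transport problem asks for the map carrying $f$ to $g$ with the least mean square displacement. By Brenier's theorem [3], this map is the gradient of a convex function $u$. When $u$ is smooth, it solves
$$g(\nabla u)\det D^2u=f\ \text{ in }V,\qquad \nabla u(V)=W.\tag{1}$$

The second condition is hard to impose, because it sends $\partial V$ to $\partial W$ without saying which point goes where. Froese [5] replaced it by a sequence of Neumann conditions
$$\partial_nu^{k+1}=P(\nabla u^k)\cdot n\quad\text{on }\partial V,\tag{2}$$
where $n$ is the outward unit normal and $P$ is the closest point projection onto $\partial W$. This iteration is also used in [9]. The projection can be multivalued, and the *center matching method* of Lai and Lee [11, Algorithm 2] avoids this. It takes a star-shaped $W$ and lets $P$ project along rays from a center $c$.

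The convergence theorem in [5] concerns the discretization of a single subproblem, and the results in [11] concern an inner iteration. We know of no convergence theorem for the outer iteration (2) with either projection. Schemes that discretize the nonlinear boundary condition directly have their own theory [2, 7].

The closest analyses concern other iterations. Zhang and Zhang [17] proved local convergence of a Poisson iteration that uses small steps and a boundary weight computed from the exact solution. Peruso and Sorella [14] proved local convergence of a least squares splitting for the Dirichlet problem. Like them, we study the spectral radius of the linearized step.

Lai and Lee mention the choice of center in passing, and report that it made little difference in a square-to-square test. We ask: *exactly which centers work for a given problem, and is there always one?*

For $x\in\partial V$, let $\nu$ be the outward unit normal of $W$ at $\nabla u(x)$, and let $z=\nabla u(x)-c$. Define
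$$\omega=\frac{(z\cdot n)(n\cdot\nu)}{z\cdot\nu},\qquad \mathcal C=\{\text{centers }c:\ 0<\omega<2\text{ on }\partial V\}.\tag{3}$$
We prove the following.

- Local linear convergence requires $c\in\mathcal C$ (Theorem 1). The set $\mathcal C$ is convex, and it can be empty.
- After a large Robin term is added to (2), the method converges linearly if and only if $c\in\mathcal C$ (Theorem 2).
- For constant densities in the plane, the rate of (2) itself is determined by an explicit number and the zeros of an explicit function (Theorem 3). Every $c\in\mathcal C$ works if the solvability correction is placed on a short arc. For a disk and an ellipse the rate has a closed form (Theorem 4).
- For variable densities the Robin term cannot in general be dropped. The counterexample also applies to Froese's iteration (Theorem 5).

The convergence results are local, and they concern smooth data and exactly solved subproblems. We do not treat corners or the spline discretization.

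## 2 The Center Matching Method for the Monge–Ampère Equation

A *center* of $W$ is a point $c\in W$ with $(y-c)\cdot\nu(y)>0$ for all $y\in\partial W$. We make two assumptions.

**Assumption 1.** The domains are smooth, $W$ has a center, and $f,g$ are smooth and positive on the closures. We extend $g$ smoothly and positively to $\mathbb R^d$.

**Assumption 2.** The potential $u$ belongs to $C^\infty(\overline V)$, $A:=D^2u$ is positive definite on $\overline V$, and $\nabla u:\overline V\to\overline W$ is a diffeomorphism. We normalize $\int_Vu=0$.

For convex domains, Assumption 2 follows from Assumption 1 by [4, 16] and Schauder theory. We do not otherwise need the domains to be convex.

Composing a defining function of $W$ with $\nabla u$ shows that $A\nu$ is a positive multiple of $n$. Put
$$N=\frac{\nu}{n\cdot\nu}=\frac{A^{-1}n}{n\cdot A^{-1}n},\qquad b=n-N,\qquad t=\frac{|b|_A}{|N|_A},$$
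where $|\xi|_A^2=\xi\cdot A\xi$. Then $b$ is tangent to $\partial V$, the vector $N$ is $A$-orthogonal to $\partial V$, and
$$1+t^2=(n\cdot An)(n\cdot A^{-1}n).$$

To treat both projections at once, let $\Phi(x,p)$ be smooth for $p$ near $\partial W$, with $\Phi(x,p)=p\cdot n(x)$ for $p\in\partial W$. Then
$$\nabla_p\Phi(x,\nabla u(x))=n-\omega N$$
for a smooth function $\omega$ on $\partial V$. The two main cases are these.

- *Center matching.* Define $\gamma$ by $\gamma(c+r(y-c))=r$ for $y\in\partial W$ and $r>0$. Then $P(p)=c+(p-c)/\gamma(p)$ and $\Phi=P\cdot n$. Since $\nabla\gamma=N/(z\cdot N)$ at $\nabla u(x)$, we get $\omega=(z\cdot n)/(z\cdot N)$, which is (3).
- *Closest point.* Here $DP=I-\nu\nu^T$ on $\partial W$, so $\omega=(n\cdot\nu)^2\in(0,1]$.

A Neumann problem is solvable only under a compatibility condition, so each step needs one free constant.

> **Algorithm 1.** Given $u^k$, find $s\in\mathbb R$ and $u^{k+1}$ with $D^2u^{k+1}>0$ and $\int_Vu^{k+1}=0$ such that
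> $$g(\nabla u^{k+1})\det D^2u^{k+1}=e^{s\chi}f\quad\text{in }V,$$
> $$\partial_nu^{k+1}+K(u^{k+1}-u^k)+s\psi=\Phi(x,\nabla u^k)\quad\text{on }\partial V.$$
> Use one of three versions:
>
> **(N1)** $K=0$, $\chi=0$, and $\psi\ge0$ is smooth and not identically zero.
>
> **(N2)** $K=0$, $\chi=1$, $\psi=0$.
>
> **(R)** $K>0$, $\chi=0$, $\psi=1$.

Version (N2) is Froese's normalization. For the Poisson equation, a least squares fit of incompatible Neumann data subtracts a constant from them. Thus (N1) with $\psi\equiv1$ models the least squares boundary fit in [11]. Version (R) uses a Robin condition of the kind studied in [12]. Lai and Lee evaluate $g$ at $\nabla u^k$. This makes no difference when $g$ is constant, as in their image applications.

Fix $0<\alpha<1$, and let $X$ be the space of functions in $C^{2,\alpha}(\overline V)$ with mean zero. We say that the algorithm *converges linearly* if, for some $q<1$ and $C$,
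$$\|u^k-u\|_X\le Cq^k\|u^0-u\|_X$$
for all $k$ and all $u^0$ near $u$. The infimum of such $q$ is the *rate*. The algorithm is *unstable* if initial guesses arbitrarily near $u$ produce iterates that leave some fixed neighborhood of $u$.

The linearization of the logarithm of (1) is
$$Lv=\operatorname{tr}(A^{-1}D^2v)+(\nabla\log g)(\nabla u)\cdot\nabla v=f^{-1}\operatorname{div}(fA^{-1}\nabla v).$$
Lemma 2 in the Appendix shows that
$$\mathcal M(v,s)=\big(Lv-s\chi,\ (\partial_n+K)v+s\psi\big)$$
is an isomorphism from $X\times\mathbb R$ onto $C^\alpha(\overline V)\times C^{1,\alpha}(\partial V)$.

**Lemma 1.** *Near $u$, Algorithm 1 defines a smooth map $u^k\mapsto u^{k+1}$ in $X$ that fixes $u$. Its derivative $T$ at $u$ satisfies*
$$\mathcal M\big((\lambda-T)v,\,-s(v)\big)=(\lambda Lv,\ B_\lambda v),\qquad B_\lambda=(\lambda-1)(\partial_n+K)+\omega\,\partial_N,\tag{4}$$
*for all $\lambda\in\mathbb C$, where $s(\cdot)$ is a bounded linear functional. The algorithm converges linearly if and only if the spectral radius $\operatorname{spr}T$ is less than $1$, and the rate is then $\operatorname{spr}T$. It is unstable if $\operatorname{spr}T>1$.*

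*Proof.* The implicit function theorem gives the smooth map, and Lemma 2 gives uniqueness of each step. Differentiation yields
$$\mathcal M(Tv,s(v))=\big(0,\ (\partial_n+K)v-\omega\partial_Nv\big).$$
Subtracting this from $\mathcal M(\lambda v,0)$ gives (4).

Linear convergence implies $\|T^k\|\le Cq^k$, by differentiating the $k$th iterate at $u$. Conversely, if $\operatorname{spr}T<q'<q<1$, the map is a $q$-contraction near $u$ in the equivalent norm $\sup_k(q')^{-k}\|T^kv\|$.

Finally, a fixed point of a $C^2$ map on a Banach space is unstable whenever its derivative has spectral radius greater than one [8, Theorem 5.1.5]. ∎

By (4), $\lambda$ is an eigenvalue of $T$ exactly when some nonzero complex $v\in X$ and some $s\in\mathbb C$ satisfy
$$\lambda Lv=s\chi,\qquad B_\lambda v=-s\psi.\tag{5}$$
The rest of the spectrum is governed by the number $\rho\ge0$ defined by
$$\rho^2=\max_{\partial V}\Big(1-\frac{\omega(2-\omega)}{1+t^2}\Big).\tag{6}$$
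Note that $\rho<1$ if and only if $0<\omega<2$ on $\partial V$.

**Theorem 1.** *In every version of Algorithm 1, $\operatorname{spr}T\ge\rho$. Hence linear convergence requires $0<\omega<2$ on $\partial V$, and the algorithm is unstable if $\omega\notin[0,2]$ at some point. If $d=2$ or $\rho\le1$, every spectral point with $|\lambda|>\rho$ is an eigenvalue.*

*Proof.* Fix a boundary point and take local coordinates centered there, with $V=\{x_d<0\}$. Arrange that at the origin the coordinate vectors are $A$-orthonormal and $b=t|N|_Ae_1$. At the origin we then have $N=|N|_Ae_d$, and the principal part of $L$ is the Laplacian.

For a unit vector $\xi\in\mathbb R^{d-1}$, the frozen principal part of $B_\lambda$ multiplies the harmonic function $e^{i\xi\cdot x'+x_d}$ by
$$|N|_A\big[(\lambda-1)(1+it\xi_1)+\omega\big].$$
This vanishes exactly when
$$\lambda=1-\frac{\omega}{1+it\xi_1},\qquad\text{in which case}\quad|\lambda|^2=1-\frac{\omega(2-\omega)}{1+t^2\xi_1^2}.\tag{7}$$

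Take $\xi=e_1$ and this $\lambda$. Let $\eta$ be a cutoff function equal to $1$ near the origin. Let $v_j$ be $\eta(\sqrt j\,x)e^{j(ix_1+x_d)}$ minus its mean, so that $\|v_j\|_X\ge C^{-1}j^{2+\alpha}$.

On the support of the cutoff, the coefficients differ from their frozen values by $O(j^{-1/2})$. A derivative falling on the cutoff costs $j^{1/2}$ instead of $j$. Hence the derivatives of order $i$ of $Lv_j$ and $B_\lambda v_j$ are $O(j^{3/2+i})$ and $O(j^{1/2+i})$, respectively. Interpolation gives
$$\|Lv_j\|_{C^\alpha}+\|B_\lambda v_j\|_{C^{1,\alpha}}=O(j^{3/2+\alpha}).$$
By (4), $\|(\lambda-T)v_j\|_X/\|v_j\|_X\to0$, so $\lambda$ is in the spectrum. Maximizing over $\partial V$ gives $\operatorname{spr}T\ge\rho$.

Now suppose that $d=2$, so that $\xi_1=\pm1$, or that $\rho\le1$, so that $\omega(2-\omega)\ge0$. In either case every $\lambda$ in (7) has $|\lambda|\le\rho$. For $|\lambda|>\rho$, the operator $B_\lambda$ therefore satisfies the complementing condition. The Schauder estimate of [1], which allows complex coefficients, gives
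$$\|v\|_{C^{2,\alpha}}\le C\big(\|Lv\|_{C^\alpha}+\|B_\lambda v\|_{C^{1,\alpha}}+\|v\|_{C^0}\big).$$
By (4), it follows that
$$\|v\|_X\le C\big(\|(\lambda-T)v\|_X+|s(v)|+\|v\|_{C^0}\big).$$
The last two terms are compact seminorms, so $\lambda-T$ has closed range and finite-dimensional kernel. Its index is constant on the connected set $|\lambda|>\rho$ by [10, Chapter IV, §5], and is zero for large $\lambda$. Thus $\lambda-T$ is invertible there whenever it is injective. ∎

The bound $\operatorname{spr}T\ge\rho$ also holds if $g$ is evaluated at $\nabla u^k$. That change affects only first order terms in the interior equation, and these are $O(j^{1+\alpha})$ in $C^\alpha$ on $v_j$.

**Theorem 2.** *There is a number $K_0\ge0$, depending only on $V$, $f$ and $u$, such that for every $K>K_0$ and every $\Phi$, version (R) converges linearly if and only if $0<\omega<2$ on $\partial V$.*

*In particular, center matching then converges linearly exactly for $c\in\mathcal C$, and the closest point iteration always does.*

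*Proof.* Necessity is Theorem 1. Suppose that $0<\omega<2$. Since $\rho<1$ and the spectrum is compact, it suffices to exclude eigenvalues with $|\lambda|\ge1$. Let $v$ solve (5), so that $Lv=0$ and $B_\lambda v=-s$.

Put $a=fA^{-1}$ and $d\sigma=(n\cdot an)\,dS$. Green's formula reads
$$\int_{\partial V}\phi\,\partial_N\bar v\,d\sigma=\int_Va\nabla\phi\cdot\nabla\bar v\,dx.\tag{8}$$
Let $E$ be the value of (8) for $\phi=v$.

Extend $b$ smoothly to $\overline V$ and take $\phi=b\cdot\nabla v$. Since $b\cdot n=0$, one integration by parts gives the Rellich identity
$$2\operatorname{Re}\int_{\partial V}\partial_bv\,\partial_N\bar v\,d\sigma=\int_V\Big[2\operatorname{Re}\big(a^{ij}(\partial_ib^l)v_l\bar v_j\big)-\partial_l(b^la^{ij})v_i\bar v_j\Big]dx.$$
The right side is at least $-2K_0E$, where $K_0$ depends only on $a$ and $b$.

Suppose that $\lambda\ne1$. Adding a constant to $v$, we may assume $B_\lambda v=0$, that is,
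$$\Big(1+\frac{\omega}{\lambda-1}\Big)\partial_Nv+\partial_bv+Kv=0.$$
For $|\lambda|\ge1$ we have $\operatorname{Re}\frac1{\lambda-1}\ge-\frac12$. Multiply by $\partial_N\bar v$, integrate and take real parts to get
$$\int_{\partial V}\Big(1-\frac\omega2\Big)|\partial_Nv|^2\,d\sigma+(K-K_0)E\le0.$$
Hence $E=0$.

If $\lambda=1$, then $\partial_Nv=-s/\omega$. Taking $\phi=1$ in (8) gives $s=0$, and again $E=0$. In both cases $v$ is constant, so the original function in $X$ was zero. ∎

## 3 Good Centers and Explicit Rates

We first describe the set $\mathcal C$. We then turn to the Neumann versions, first for constant densities and then for variable ones.

### 3.1 The Choice of a Center

**Proposition 1.** *The set $\mathcal C$ is open and convex. It consists of the centers satisfying*
$$(\nabla u(x)-c)\cdot n>0,\qquad(\nabla u(x)-c)\cdot(2N-n)>0\qquad\text{for all }x\in\partial V.$$
*Moreover, the function $c\mapsto\rho(c)$ has convex sublevel sets.*

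*Proof.* The centers form an open convex set, on which $z\cdot N>0$. The displayed inequalities restate $0<(z\cdot n)/(z\cdot N)<2$.

By (6), $\rho\le q$ means that $(1-\omega)^2\le q^2(1+t^2)-t^2$ at each $x$. This confines $\omega(x)$ to an interval, possibly empty, and so imposes affine inequalities on $c$. ∎

**Example 1.** Let $V$ be a ball centered at $x_0$. Suppose that $c=\nabla u(x_0)$, as holds for the common center of centrally symmetric data. Strict convexity of $u$ gives $z\cdot n>0$. Since $2(n\cdot\nu)n-\nu$ is a unit vector,
$$\omega\le\frac12\Big(1+\frac{|z|}{z\cdot\nu}\Big).$$
Thus $c\in\mathcal C$ if each ray from $c$ meets $\partial W$ at an angle less than $\arccos\frac13$ to the normal. This holds if $W$ is convex and $B_r(c)\subset W\subset B_R(c)$ with $R<3r$. It covers the disk-to-square fisheye problem of [11], once the corners are smoothed.

**Example 2.** If $W$ is a ball centered at $c$, then $\omega=(n\cdot\nu)^2$, so $c\in\mathcal C$ for every source. No other pair $(W,c)$ has this property.

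Indeed, for any other pair, $z=y-c$ is not parallel to $\nu$ at some $y\in\partial W$. Choose a unit vector $n$ with $n\cdot\nu>0>n\cdot z$, and put
$$A=I-\nu\nu^T+\frac{nn^T}{n\cdot\nu}.$$
This matrix is positive definite and $A\nu=n$. For constant densities and $V=A^{-1}W$, the optimal map is $x\mapsto Ax$. The normal of $V$ at $A^{-1}y$ is $n$, so $\omega<0$ there.

**Example 3.** If $\nu=n$ on all of $\partial V$, then $N=n$ and $\omega=1$ for every center. In (N1) and (N2) we get $T=0$, so convergence is locally quadratic. This is the smooth analogue of the square-to-square test in [11], where the center hardly mattered.

A center with $\omega<0$ somewhere also obstructs convergence from far away. In (N2),
$$(\nabla u^{k+1}-c)\cdot n=\frac{(\nabla u^k-c)\cdot n}{\gamma(\nabla u^k)},$$
so the sign of this quantity never changes. If $x_0$ is a center of $V$ and $\nabla u^0=x-x_0+c$, the sign is always positive. No subsequence of iterates can then converge to $u$ in $C^1(\overline V)$.

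When $\mathcal C$ is empty, the update can be repaired. Take
$$\Phi=p\cdot n+\delta(1-\gamma(p)),\qquad\delta=\min_{y\in\partial W}(y-c)\cdot\nu(y).$$
Then $\omega=\delta(n\cdot\nu)/(z\cdot\nu)\in(0,1]$, so Theorem 2 gives convergence for every center.

### 3.2 The Natural Transportation Problem

Let $d=2$ and let $f,g$ be constant. Lai and Lee call this the natural transportation problem. Its link with holomorphic functions is classical; see [15] for a recent use. Since $\det A$ is constant, $L$ is the Laplace–Beltrami operator of the metric $A$.

Identify $\overline V$ with the closed unit disk by a smooth diffeomorphism that is conformal for this metric. Solutions of $Lv=0$ become harmonic functions. In polar coordinates,
$$\partial_N=\ell\,\partial_r,\qquad\partial_b=\ell\,t\,\partial_\theta,$$
where $\ell>0$ and $t$ now carries a sign. Put $m=1-\omega/(1+it)$, so that $\rho=\max|m|$.

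Let $\Pi$ be the projection onto strictly positive Fourier modes. For $|\lambda|>\rho$, use principal logarithms to define
$$h_+=\log(1+it)+\log(1-m/\lambda),\qquad h_-=\log(1-it)+\log(1-\bar m/\lambda),$$
$$\pi_\lambda=\exp\big(-(I-\Pi)h_+-\Pi h_-\big),\qquad\mathcal D(\lambda)=\int_0^{2\pi}\frac{\psi\,\pi_\lambda}{\ell}\,d\theta.$$

**Theorem 3.** *For the natural transportation problem and version (N1), the following hold.*

*(a) The spectrum of $T$ in $|\lambda|>\rho$ is exactly the zero set of $\mathcal D$. Thus $\operatorname{spr}T$ is the maximum of $\rho$ and the moduli of these zeros.*

*(b) For each $\varepsilon>0$ there is $\delta>0$ such that $\rho\le\operatorname{spr}T\le\rho+\varepsilon$ whenever $\psi$ is supported in an arc of length less than $\delta$. In particular, for such a $\psi$ with $\delta$ small enough, center matching with a given $c\in\mathcal C$ converges linearly, and so does the closest point iteration.*

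*(c) For every $\psi$, $\operatorname{spr}T\le2\sum_l|\hat m_l|$, where $\hat m_l$ are the Fourier coefficients of $m$.*

*Proof.* (a) We use the classical factorization of a scalar Riemann–Hilbert problem [13]. For harmonic $v\in C^{2,\alpha}$, write
$$\partial_rv=F_++F_-,\qquad\partial_\theta v=i(F_+-F_-)$$
on the circle. Here $F_+$ has only positive modes and $F_-$ has only negative modes. Since $\Pi$ is bounded on Hölder spaces, such pairs in $C^{1,\alpha}$ correspond bijectively to $v$ modulo constants.

Substitution gives $B_\lambda v=\lambda\ell(e^{h_+}F_++e^{h_-}F_-)$. Hence
$$\frac{\pi_\lambda B_\lambda v}{\lambda\ell}=e^{\Pi(h_+-h_-)}F_++e^{(I-\Pi)(h_--h_+)}F_-.$$
The first exponential extends holomorphically to the disk without zeros, and the second extends antiholomorphically without zeros. Multiplication by them is therefore bijective on the positive and the negative modes, respectively. So the right side represents each $C^{1,\alpha}$ function of mean zero exactly once.

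It follows that (5) has a nonconstant solution if and only if $\psi\pi_\lambda/\ell$ has mean zero. Theorem 1 completes the proof of (a).

(b) The function $\pi_\lambda(\theta)$ is continuous and nonzero on the compact set where $|1/\lambda|\le1/(\rho+\varepsilon)$, including $\lambda=\infty$. On a sufficiently short arc its argument varies by less than $\pi/2$, uniformly in $\lambda$. Hence $\mathcal D(\lambda)\ne0$.

(c) At $\lambda=\infty$ we have $h_-=\bar h_+$, so $\pi_\infty$ has constant argument. If $|\lambda|>2\sum|\hat m_l|$, expanding the logarithms in the algebra of absolutely convergent Fourier series gives
$$|\log(\pi_\lambda/\pi_\infty)|<2\log2<\pi/2.$$
Again $\mathcal D(\lambda)\ne0$. ∎

For center matching, part (a) also holds for (N2), with $\psi$ replaced by $z\cdot n$ in $\mathcal D$. To see this, subtract $\frac{s}{2\lambda}(u-c\cdot x)$ from $v$ in (5), and use
$$L(u-c\cdot x)=2,\qquad B_\lambda(u-c\cdot x)=\lambda\,z\cdot n.$$

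We have not located the zeros of $\mathcal D$ for $\psi\equiv1$ in general. In the following case there are none.

**Theorem 4.** *Let $V$ be the unit disk and $W$ an ellipse centered at the origin with axis ratio $\kappa\ge1$, with constant densities. For center matching with $c=0$ and version (N1) with $\psi\equiv1$,*
$$\operatorname{spr}T=\frac{\kappa-1}{2\sqrt\kappa}.$$
*No center and no version gives a smaller spectral radius. Thus this method converges linearly exactly when $\kappa<3+2\sqrt2$. For $\kappa>3+2\sqrt2$, all three versions are unstable for every center.*

*Proof.* Write $W=AV$ with $A$ constant and positive definite, so that $\nabla u=Ax$. For $c=0$ we have $n=x$ and $z=Ax$, whence
$$\omega=(x\cdot Ax)(x\cdot A^{-1}x)=1+t^2.$$
The maximum of this expression is $(1+\kappa)^2/(4\kappa)$. By (6),
$$\rho(0)=\max|t|=\frac{\kappa-1}{2\sqrt\kappa}.$$
Symmetry gives $\rho(c)=\rho(-c)$, so Proposition 1 gives $\rho(c)\ge\rho(0)$. By Theorem 1, it remains to exclude eigenvalues with $|\lambda|>\rho(0)$ when $c=0$ and $\psi\equiv1$.

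Regard $\zeta=A^{1/2}x$ as a complex coordinate. An eigenfunction $v$ is harmonic in $\zeta$, and (5) gives
$$\lambda\,\partial_nv+s=(n-\omega N)\cdot\nabla v.$$
The vector $n-\omega N=b-t^2N$ is $A$-orthogonal to $n=x$ and has $A$-length $|t|\,|x|_A$. With $F_+=\zeta\,\partial_\zeta v$ and $F_-=\bar\zeta\,\partial_{\bar\zeta}v$, the boundary condition becomes
$$\lambda(F_++F_-)+s=\pm i|t|\,(F_+-F_-).$$
The functions $F_+$, $\overline{F_-}$ and their product are holomorphic and vanish at $0$. So $1,F_+,F_-$ are mutually orthogonal in $L^2$ of the harmonic measure of $A^{1/2}V$ at $0$. Taking norms,
$$|\lambda|^2\big(\|F_+\|^2+\|F_-\|^2\big)+|s|^2\le\rho(0)^2\big(\|F_+\|^2+\|F_-\|^2\big).$$
Since $v$ is not constant, $|\lambda|\le\rho(0)$. ∎

For this ellipse the smallest cosine between ray and normal is $2\kappa/(1+\kappa^2)$, which equals $1/3$ at $\kappa=3+2\sqrt2$. The angle in Example 1 is therefore sharp.

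The direction of transport also matters. From the ellipse to the disk, the origin lies in $\mathcal C$ for every $\kappa$, by Example 2.

### 3.3 An Unstable Problem with Variable Densities

Let $W$ be the unit disk and $c=0$, so that center matching and the closest point update coincide. Fix $\beta>0$. For small $\varepsilon>0$, put
$$A=\operatorname{diag}(1+\varepsilon\beta,\,1-\varepsilon\beta),\qquad V=A^{-1}W,$$
$$g(y)=\varepsilon^{-1}e^{(y\cdot Ay-1)/(2\varepsilon)},\qquad f(x)=g(Ax)\det A.$$
The optimal map is $x\mapsto Ax$. Let $j_0\approx2.405$ be the first positive zero of the Bessel function $J_0$.

**Theorem 5.** *For this problem $0\in\mathcal C$ and $\rho=O(\varepsilon)$. Nevertheless, there are numbers*
$$\lambda_\varepsilon\longrightarrow\frac{i\beta}{2j_0}\qquad(\varepsilon\to0)$$
*that are eigenvalues of $T$ for (N2), and for (N1) with every $\psi$. Hence, if $\beta>2j_0$ and $\varepsilon$ is small, all these Neumann iterations are unstable, including Froese's.*

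*Proof.* Use $y=Ax$ as coordinate, with polar coordinates $(r,\theta)$. Then $Lv=g^{-1}\operatorname{div}_y(gA\nabla_yv)$. On the circle, $\nu=y$, $n=Ay/|Ay|$, and
$$\partial_n=\frac{A^2y}{|Ay|}\cdot\nabla_y,\qquad\partial_N=\frac{|Ay|}{y\cdot Ay}\,Ay\cdot\nabla_y.$$
Therefore
$$\partial_b=\big(-\varepsilon\beta\sin2\theta+O(\varepsilon^2)\big)\partial_\theta,\qquad t=O(\varepsilon),\qquad\omega=(n\cdot\nu)^2=1+O(\varepsilon^2).$$
This proves the first assertion.

We look for a solution of $Lv=0$, $B_\lambda v=0$ that is odd in $\theta$. It solves (5) with $s=0$, whatever $\chi$ and $\psi$ are.

Let $w=e^{\beta(y_1^2-y_2^2)/2}$, so that $g=w/\varepsilon$ on the circle. Let $\Omega$ be a small closed disk about $\lambda_0=i\beta/(2j_0)$ that avoids $0$. For $\lambda\in\Omega$, the condition $B_\lambda v=0$ becomes
$$g\,Ay\cdot\nabla_yv=\tau_{\varepsilon,\lambda}\,\partial_\theta v,\qquad\tau_{\varepsilon,\lambda}\longrightarrow\tau_{0,\lambda}=(1-1/\lambda)\,\beta w\sin2\theta.$$
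Here $\tau_{\varepsilon,\lambda}$ is odd in $\theta$ and holomorphic in $\lambda$. The convergence is in $C^\infty$, uniformly on $\Omega$.

Let $\mathcal G_\varepsilon$ send odd Neumann data $g\,Ay\cdot\nabla_yv$ to the boundary values of the odd solution of $Lv=0$. Let $\mathcal G_0$ be the inverse of $v\mapsto-(wv')'$ on odd functions on the circle. Our problem is to find a kernel for
$$Q_\varepsilon(\lambda)=I-\mathcal G_\varepsilon\,\tau_{\varepsilon,\lambda}\,\partial_\theta$$
on the odd functions in $H^{1/2}$. By Lemma 3 in the Appendix, $Q_\varepsilon\to Q_0$ in operator norm, uniformly on $\Omega$. Also $I-Q_0$ is compact.

On the circle, $w'/w=-\beta\sin2\theta$. So $Q_0(\lambda)v=0$ means
$$v''=\frac\beta\lambda\sin2\theta\;v',\qquad\text{that is,}\qquad v'=C\exp\Big(-\frac{\beta\cos2\theta}{2\lambda}\Big).$$
There is a nonzero odd periodic solution exactly when the exponential has mean zero, which means $J_0(i\beta/(2\lambda))=0$. For small $\Omega$, the only such point in $\Omega$ is $\lambda_0$.

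Suppose that $Q_\varepsilon$ were invertible throughout $\Omega$ along a sequence $\varepsilon\to0$. The inverses are uniformly bounded on $\partial\Omega$, and hence at $\lambda_0$ by the maximum principle. This contradicts the fact that $Q_0(\lambda_0)$ has a kernel.

So for all small $\varepsilon$, some $Q_\varepsilon(\lambda_\varepsilon)$ with $\lambda_\varepsilon\in\Omega$ is not invertible. As a small perturbation of the identity minus a compact operator, it is Fredholm of index zero, so it has a kernel.

A kernel element is annihilated by $\Lambda_\varepsilon-\tau_{\varepsilon,\lambda_\varepsilon}\partial_\theta$, where $\Lambda_\varepsilon$ is the Dirichlet-to-Neumann operator. The principal symbol of $\Lambda_\varepsilon$ is $\varepsilon^{-1}w\sqrt{\det A}\,|\xi|$, while $\tau_{\varepsilon,\lambda_\varepsilon}$ stays bounded. The operator is therefore elliptic for small $\varepsilon$, and the kernel element is smooth. Its extension is the required eigenfunction.

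Since $\Omega$ can be taken arbitrarily small, we can arrange $\lambda_\varepsilon\to\lambda_0$. Lemma 1 gives the instability. ∎

By Theorem 2, version (R) with large $K$ converges on this same problem.

## 4 Appendix

We prove the two facts about linear boundary value problems that were used above.

**Lemma 2.** *The map $\mathcal M$ is an isomorphism. Each step of Algorithm 1 has at most one solution in $C^2(\overline V)$ with Hessian positive definite on $\overline V$.*

*Proof.* The map $v\mapsto(Lv,\partial_nv+v)$ is an isomorphism from $C^{2,\alpha}(\overline V)$ onto $C^\alpha\times C^{1,\alpha}$ by [6, Theorem 6.31]. After we identify $(v,s)$ with $v+s$, the map $\mathcal M$ is a compact perturbation of it. It therefore suffices to prove injectivity for real $(v,s)$.

In (N1) and (N2), we may assume $s\ge0$ by changing signs. Then $Lv\ge0$ and $\partial_nv\le0$. The strong maximum principle and Hopf's lemma make $v$ constant, so $v=0$ and $s=0$. In (R), the function $v+s/K$ solves the homogeneous Robin problem and hence vanishes. Its mean gives $s=0$, so $v=0$.

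The difference of two solutions of a step satisfies equations of the same form, with $L$ replaced by an averaged linearization. The same argument applies. ∎

**Lemma 3.** *In the setting of Section 3.3, $\mathcal G_\varepsilon\to\mathcal G_0$ in the norm of operators from odd $H^{-1/2}$ to odd $H^{1/2}$.*

*Proof.* Write $g=g_\varepsilon(r)w$, where $g_\varepsilon=\varepsilon^{-1}e^{(r^2-1)/(2\varepsilon)}$, and put
$$\mathcal E_\varepsilon(v,\phi)=\int_WgA\nabla v\cdot\nabla\bar\phi\,dy.$$
Then $\mathcal G_\varepsilon F$ is the trace of the odd $v\in H^1(W)$ satisfying $\mathcal E_\varepsilon(v,\phi)=\langle F,\phi\rangle$ for all odd $\phi\in H^1(W)$.

Let $\hat v_l(r)$ be the Fourier coefficients of $v$. For $l\neq0$, put $h=\min(\varepsilon,1/|l|)$. The one-dimensional trace inequality gives
$$l^2h\,|\hat v_l(1)|^2\le2\int_{1-h}^1\big(l^2|\hat v_l|^2+|\hat v_l'|^2\big)\,dr.$$
Since $g\ge(C\varepsilon)^{-1}$ for $1-\varepsilon\le r\le1$, summation yields
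$$\sum_l\min(l^2,|l|/\varepsilon)\,|\hat v_l(1)|^2\le C\,\mathcal E_\varepsilon(v,v).\tag{9}$$

As $\mathcal G_0$ is compact, it suffices to show that $\mathcal G_\varepsilon F_\varepsilon\to\mathcal G_0F$ whenever $\varepsilon\to0$ along a sequence and $F_\varepsilon\rightharpoonup F$ in $H^{-1/2}$. Let $v_\varepsilon$ be the corresponding solutions. By (9), their energies are bounded, and
$$\sum_{|l|>M}|l|\,|\hat v_{\varepsilon,l}(1)|^2\le C\max(1/M,\varepsilon).$$
So every subsequence has a further subsequence whose traces converge in $H^{1/2}$ to some $v_0$.

To identify $v_0$, take a smooth test function $\phi$ equal to an odd function $\varphi(\theta)$ for $r\ge\frac12$. We have $A\to I$, the total mass of $g$ is bounded, and its mass in $r<\frac12$ tends to zero. Cauchy–Schwarz and integration by parts in $\theta$ therefore give
$$\mathcal E_\varepsilon(v_\varepsilon,\phi)=-\int_{1/2}^1g_\varepsilon(r)\int_0^{2\pi}v_\varepsilon\,\partial_\theta(w\bar\varphi')\,d\theta\,\frac{dr}r+o(1).$$
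Since $g_\varepsilon$ is increasing, the energy bound gives
$$\|v_\varepsilon(r,\cdot)-v_\varepsilon(1,\cdot)\|_{L^2}^2\le C(1-r)/g_\varepsilon(r).$$
Replacing $v_\varepsilon$ by its trace in the integral thus costs at most
$$C\int_{1/2}^1\sqrt{(1-r)g_\varepsilon(r)}\,dr=O(\varepsilon).$$
Finally, $g_\varepsilon\,dr$ tends to the unit mass at $r=1$. We obtain $-\int v_0(w\bar\varphi')'\,d\theta=\langle F,\varphi\rangle$, so $v_0=\mathcal G_0F$. ∎
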